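\documentclass[11pt]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}

\newcommand{\imp}{\rightarrow}
\newcommand{\mil}{\ensuremath{\mathbf{M}_{\rightarrow}}}
\newcommand{\SEQ}{\Rightarrow}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\T}{\mathsf{T}}
\newcommand{\QED}{\hfill Q.E.D.}

\title{How many assumptions must we repeat or discard?\\ An undecidable question in propositional logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Call an assumption of a Natural Deduction proof \emph{irregular} if it is used more than once or not at all. We prove that, when proofs need not be normal, the least number of irregular assumptions needed to prove a tautology of purely implicational minimal logic is not computable. Deciding whether three suffice is $\Sigma^0_1$-complete, and no algorithm approximates the minimum within a constant factor smaller than $2$. The same holds, with four in place of three, for the total number of contractions and weakenings. For every computable $g$, some tautology $\varphi$ is provable with three irregular assumptions, but only by using one of them more than $g(|\varphi|)$ times. For Gentzen's propositional calculi $LJ$ and $LK$ with cut, it is undecidable whether a formula has a tree-like proof with at most two contractions and weakenings in total, although in $LK$ four suffice for every tautology. The undecidability results count discarded assumptions as well as repeated ones.
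\end{abstract}

\section{Introduction}\label{intro}

A proof that uses each assumption exactly once has a small normal form, so a finite search finds it. Large proofs appear when assumptions are repeated. Purely implicational minimal logic, \mil, is the simplest place to study this. It has two rules, it is PSPACE-complete \cite{Statman}, and some of its tautologies have only super-polynomial Natural Deduction proofs, even with detours and shared sub-proofs \cite{Jerabek}.

Haeusler \cite{Haeusler} asked how many times an assumption is needed in \mil. He exhibited tautologies $\varphi_n$ whose normal proofs use one assumption at least $2^n$ times, and concluded that a complete proof-procedure cannot fix a limit on repetitions in advance. A procedure could still try to find out, for each input, how far it must depart from using every assumption once. Lemmas matter here, because one repetition of a well-chosen lemma can do the work of many repetitions of assumptions.

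We show that no procedure can find this out. Let $\nu(\varphi)$ be the least number of assumptions not used exactly once in a proof of $\varphi$, and let $\sigma(\varphi)$ be the least total number of contractions and weakenings. Both minima range over all proofs in \mil, normal or not.
\begin{enumerate}
\item The problems $\nu(\varphi)\le c$, for each fixed $c\ge3$, and $\sigma(\varphi)\le c$, for each fixed $c\ge4$, are $\Sigma^0_1$-complete. Neither function has a computable approximation within a constant factor smaller than $2$ (corollary~\ref{undec}).
\item In proofs with the fewest irregular assumptions, the number of uses of a single assumption has no computable bound in terms of the conclusion. Allowing one more irregular assumption gives the same formulas proofs of polynomial size (theorem~\ref{uses}).
\item In Gentzen's propositional $LJ$ and $LK$, provability with at most two contractions and weakenings in total is $\Sigma^0_1$-complete (theorem~\ref{lk}). In $LK$ four always suffice (proposition~\ref{four}).
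\end{enumerate}

Earlier work bounds the reuse of formulas along branches of cut-free proofs \cite{BussIemhoff}, gives syntactic conditions under which contraction is unnecessary \cite{Kashima}, and measures the growth of proofs when a structural rule is removed altogether \cite{TJ}. We know of no earlier undecidability result for counting the structural inferences of these propositional systems. Buss \cite{Buss} proved that provability within a given number of \emph{lines} is undecidable, but in first-order logic.

The closest work concerns second-order linear logic. Lincoln, Scedrov and Shankar \cite{LSS} simulate the structural rules with three copies of a quantified contraction axiom and one weakening axiom. Lafont \cite{Lafont}, and Lafont and Scedrov \cite{LS}, use restricted forms of contraction to encode counter machines. Those arguments have propositional quantifiers at their disposal and can choose which axioms to supply. Here there are no quantifiers, and the prover may contract or weaken any formula it likes. The main task is to control that choice.

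Section~\ref{logic} fixes the notation. Section~\ref{sec:formula} builds formulas for which one repeated lemma is enough exactly when a Diophantine system has a solution. Section~\ref{limits} proves the results on \mil, and section~\ref{sequent} treats $LJ$ and $LK$ by a separate reduction. The only substantial results we import are the undecidability of Hilbert's tenth problem and of halting for two-counter machines.

\section{The purely implicational minimal logic}\label{logic}

Formulas of \mil\ are built from letters by $\imp$, which associates to the right. The \emph{head} of a formula is its rightmost letter. For a list $\Gamma=\gamma_1,\ldots,\gamma_l$ we write $\Gamma\imp\alpha$ for $\gamma_1\imp\cdots\imp\gamma_l\imp\alpha$; this is $\alpha$ if $l=0$. The list of $n$ copies of $\beta$ is $\beta^n$. The size of a formula or proof is its number of symbols.

Derivations are trees in the style of Prawitz \cite{Prawitz}. An $\imp$-Elim infers $\gamma$ from $\beta$ and $\beta\imp\gamma$. An $\imp$-Intro infers $\beta\imp\gamma$ from $\gamma$ and discharges some chosen open occurrences of $\beta$. Their number $n\ge0$ is the \emph{multiplicity} of the introduction, and the head of $\gamma$ is its \emph{head}. A proof is a derivation without open assumptions.

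\begin{definition}
An introduction, or the assumption it discharges, is \emph{irregular} if its multiplicity is not $1$. For a proof $\Pi$, $\nu(\Pi)$ is the number of irregular introductions, and $\sigma(\Pi)$ is the sum of $|n-1|$ over the multiplicities $n$ of all introductions. For a tautology $\varphi$ of \mil, $\nu(\varphi)$ and $\sigma(\varphi)$ are the minima over all its proofs.
\end{definition}

An introduction of multiplicity $n\ge2$ amounts to $n-1$ contractions, and one of multiplicity $0$ to a weakening. In the language of typed $\lambda$-calculus, $\nu(\varphi)$ is the least number of non-linear abstractions in a closed term of type $\varphi$.

A derivation is \emph{linear} if it has no irregular introduction. Throughout, $\Gamma\vdash\alpha$ means that $\alpha$ has a \emph{linear} derivation whose multiset of open assumptions is exactly $\Gamma$. For a letter $h$, put
\[
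[\Gamma]_h=(\Gamma\imp h)\imp h .
\]

\begin{fact}\label{pack}
$\Gamma\vdash[\Gamma]_h$. Any derivation of $h$ from $\Delta,\Gamma$ extends, without new irregular introductions, to a derivation of $h$ from $\Delta,[\Gamma]_h$.
\end{fact}

Removing a detour from a linear derivation shortens it and preserves both linearity and the open assumptions. The shape of normal derivations therefore gives the following.

\begin{fact}\label{inv}
If $\Gamma\vdash h$ and $h$ is a letter, then $\Gamma$ splits into one formula $\gamma_1\imp\cdots\imp\gamma_l\imp h$ and multisets $\Gamma_1,\ldots,\Gamma_l$ with $\Gamma_i\vdash\gamma_i$. Also, $\Gamma\vdash\Delta\imp\alpha$ implies $\Gamma,\Delta\vdash\alpha$.
\end{fact}

For $n\ne1$, the \emph{structural formula} of an introduction of $\beta\imp\gamma$ with multiplicity $n$ is
\[
S_n(\beta,\gamma)=(\beta^n\imp\gamma)\imp\beta\imp\gamma .
\]
It has the same head as the introduction. It has a proof with just one irregular introduction, of multiplicity $n$.

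\begin{lemma}\label{lin}
If $\mathcal I$ is the multiset of structural formulas of the irregular introductions in a proof of $\varphi$, then $\mathcal I\vdash\varphi$.
\end{lemma}

\begin{proof}
Replace each irregular introduction by $n$ introductions of multiplicity $1$, followed by an elimination whose major premise is the new assumption $S_n(\beta,\gamma)$. \QED
\end{proof}

A \emph{model} is a partially ordered commutative monoid $(A,\cdot,1,\le)$ with an operation $\imp$ such that $yz\le w$ iff $z\le y\imp w$. Values for the letters determine a value $\val\alpha$ for each formula, and $\alpha$ is \emph{true} if $1\le\val\alpha$. By induction on derivations, $\Gamma\vdash\alpha$ implies $\prod_{\gamma\in\Gamma}\val\gamma\le\val\alpha$. In particular, linear derivations preserve truth. We use three kinds of models.

\begin{itemize}
\item The \emph{cost model} is $(\NN,+,0)$ with the reverse of the usual order and $y\imp z=\max(z-y,0)$. In the usual order, which we always use for costs, a conclusion costs at most the sum of its assumptions, and a formula costs at most as much as its head.
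\item The \emph{four-valued model} is the chain $0<1<2<3$ with unit $3$. The product is the minimum, except that $1\cdot1=0$. Thus $y\imp z=3$ if $y\le z$, $1\imp0=1$, and $y\imp z=z$ otherwise. The value of a formula is at least that of its head.
\item The \emph{flat model} over an abelian group $(G,+,0)$ is $G\cup\{\bot,\top\}$, with $\bot$ least, $\top$ greatest, and distinct elements of $G$ incomparable. A sum containing $\bot$ is $\bot$, and any other sum containing $\top$ is $\top$. Here $y\imp z$ is $z-y$ if $y,z\in G$, is $\top$ if $y=\bot$ or $z=\top$, and is $\bot$ otherwise. A formula whose head has value $\top$ has value $\top$. This is a form of the familiar count invariant \cite{Benthem}.
\end{itemize}

\begin{lemma}\label{values}
Let $S=S_n(\beta,\gamma)$.
\begin{enumerate}
\item[(a)] In the cost model, $\val S=0$ if $n=0$, and $\val S\le(1-1/n)\val\gamma$ if $n\ge2$.
\item[(b)] In the four-valued model, $S$ is true if $n=0$ or $\val\gamma\ne0$.
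\item[(c)] In a flat model, for $n\ge2$, $\val S=(n-1)\val\beta$ if $\val\beta,\val\gamma\in G$, and $\val S=\top$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=\val\beta$ and $z=\val\gamma$. The cases with $n=0$ are immediate, so let $n\ge2$. In (a), the cost is $(n-1)y$ if $ny\le z$, and $\max(z-y,0)$ if $ny>z$. Both are at most $z-z/n$. In (b), $y\imp z$ is $3$ or $z$, so $\beta^n\imp\gamma$ and $\beta\imp\gamma$ have equal values. In (c), the first case is $(z-y)-(z-ny)$. In the second case $\beta^n\imp\gamma$ and $\beta\imp\gamma$ are both $\bot$ or both $\top$. \QED
\end{proof}

\section{Needing a Diophantine solution}\label{sec:formula}

Take $\beta=[x,y,y]_p$ and $W=S_2(\beta,p)$. In a derivation of $p$, one copy of $W$ turns the assumptions $x,y,y$ into twice as many. With $c$ copies of $W$ we gain $c$ occurrences of $x$ and $2c$ of $y$. Moreover, $W$ need be proved only once, since it can then be copied along with other assumptions. So one lemma can serve many sub-derivations, provided the vectors of missing occurrences are proportional.

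Proportionality expresses multiplication, because $(b,c)$ is a multiple of $(1,a)$ exactly when $c=ab$. This passage from polynomial equations to a rank condition is well known in algebraic complexity (see \cite{BFS}). We now build it into formulas.

A \emph{system} $E$ is a finite set of equations $a_i+a_j=a_l$ and $a_ia_j=a_l$, with $0\le i,j,l\le d$ and $d\ge1$. Here $a_0$ is the constant $1$, and $a_1,\ldots,a_d$ are unknowns over $\NN$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, solvability in $\NN$ of polynomial equations with integer coefficients is $\Sigma^0_1$-complete. Naming sub-terms shows that solvability of systems is $\Sigma^0_1$-complete too.

The $d+d^2$ \emph{parameters} of $E$ are $a_1,\ldots,a_d$ and new variables $b_{ij}$, $1\le i,j\le d$. Put $b_{0j}=b_{j0}=a_j$ for $0\le j\le d$, and
\[
\mathbf a=(a_0,\ldots,a_d),\qquad \mathbf b_i=(b_{i0},\ldots,b_{id}).
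\]
Let $\delta_0,\ldots,\delta_d$ be the unit vectors of $\ZZ^{d+1}$. The \emph{tests} $(u_i,v_i)$, $0\le i\le m$, are the following pairs of a \emph{supply} and a \emph{demand}:
\begin{itemize}
\item $(u_i,v_i)=(\mathbf a,\ \mathbf a+\mathbf b_i)$ for $0\le i\le d$;
\item a further test $((a_i+a_j)\delta_1,\ a_l\delta_1)$ for each equation $a_i+a_j=a_l$;
\item a further test $(b_{ij}\delta_1,\ a_l\delta_1)$ for each equation $a_ia_j=a_l$.
\end{itemize}

\begin{lemma}\label{cyclic}
Suppose that, for some values of the parameters in $\NN$, all the differences $v_i-u_i$ lie in one cyclic subgroup of $\ZZ^{d+1}$. Then $a_1,\ldots,a_d$ solve $E$.
\end{lemma}

\begin{proof}
The subgroup contains $v_0-u_0=\mathbf a$. Since $a_0=1$, it is generated by $\mathbf a$, and each of its elements is $\mathbf a$ multiplied by that element's coordinate $0$. Hence $\mathbf b_i=a_i\mathbf a$, that is, $b_{ij}=a_ia_j$. The differences of the remaining tests are zero in coordinate $0$, so they vanish. \QED
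\end{proof}

Write $u_i=u_i^*+\sum_t t\,u_i^t$ and $v_i=v_i^*+\sum_t t\,v_i^t$, where $t$ ranges over the parameters and the coefficients are vectors in $\NN^{d+1}$. Note that $u_0^*=\delta_0$, $v_0^*=2\delta_0$, and every $u_0^t$ is zero in coordinate $0$.

\begin{definition}
The \emph{block} of $E$ has letters $x_0,\ldots,x_d,p,q_0,\ldots,q_m,s$. For $w\in\NN^{d+1}$, let $x^w$ be the list with $w_j$ copies of each $x_j$. The \emph{packets} are
\[
\pi_{i,t}=[\,x^{u_i^t},\ x^{v_i^t}\imp p\imp p\,]_{q_i}.
\]
The \emph{rules} of the block are the following formulas:
\begin{align*}
g_t&=[\pi_{0,t},\ldots,\pi_{m,t}]_s &&\text{(one generator per parameter),}\\
\rho&=q_0\imp\cdots\imp q_m\imp s,\\
\eta_i&=\bigl(x^{u_i^*}\imp(x^{v_i^*}\imp p)\imp p\bigr)\imp q_i &&(0\le i\le m).
\end{align*}
A formula is \emph{foreign} if its head is not a letter of the block.
\end{definition}

Read from the conclusion upwards, a derivation of $s$ uses $g_t$ as many times as the value chosen for $t$. Then $\rho$ opens one branch per test. Branch $i$ opens its packets and uses $\eta_i$. It must finally derive $p$, which requires meeting the demand $v_i$ from the supply $u_i$.

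\begin{proposition}\label{blockup}
\begin{enumerate}
\item[(a)] If $E$ is solvable, then $s$ has a linear derivation from copies of the rules and of one formula $S_2(\beta,p)$.
\item[(b)] For every $E$, $s$ has a linear derivation from copies of the rules, of one formula $S_2(\beta,p)$, and of $S_0(x_1,p)$. Its size is polynomial in that of the block.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix values of the parameters and put $W=S_2([x^{\mathbf a}]_p,p)$. By fact~\ref{pack},
\begin{equation}\label{double}
\Delta,x^{\mathbf a},x^{\mathbf a}\vdash p\quad\text{implies}\quad\Delta,x^{\mathbf a},W\vdash p .
\end{equation}
Let $D_i$ consist of $x^{v_i^*}\imp p$ and, for each parameter $t$, of $t$ copies of $x^{v_i^t}\imp p\imp p$. Eliminations give $D_i,x^{v_i}\vdash p$. We next replace $x^{v_i}$ by $x^{u_i}$.

For (a), take a solution and set $b_{ij}=a_ia_j$. For $i\le d$ we have $u_i=\mathbf a$ and $v_i=(1+a_i)\mathbf a$, so we apply (\ref{double}) $a_i$ times. In the other tests $u_i=v_i$.

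For (b), give every parameter the value $1$. For $i\le d$ we apply (\ref{double}) once. A test for a product has $u_i=v_i$. A test for a sum has one spare $x_1$, which $S_0(x_1,p)=p\imp x_1\imp p$ absorbs.

In both cases we have derived $p$ from $D_i$, $x^{u_i}$ and copies of the permitted structural formulas. Discharge $x^{v_i^*}\imp p$ and $x^{u_i^*}$, and apply $\eta_i$ to obtain $q_i$. Fact~\ref{pack} replaces what remains of $D_i,x^{u_i}$ by $t$ copies of each $\pi_{i,t}$. Apply $\rho$ to these derivations of $q_0,\ldots,q_m$. Finally, fact~\ref{pack} replaces the packets by $t$ copies of each $g_t$. \QED
\end{proof}

The converse has to cover every possible lemma, of any size and in any letters, used any number of times.

\begin{proposition}\label{blocklow}
Let $\mathcal J$ be a set of structural formulas. Suppose that $\Gamma\vdash s$, where each member of $\Gamma$ is a rule, is foreign, or belongs to $\mathcal J$.
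\begin{enumerate}
\item[(a)] $\mathcal J$ contains a formula $S_n(\beta,\gamma)$ with $n\ge2$ and head $p$.
\item[(b)] If $\mathcal J$ has only one member, then $E$ has a solution in which $a_1+\cdots+a_d$ is at most the number of occurrences of generators in $\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In the four-valued model put $\val p=0$, $\val{x_0}=1$, $\val{q_0}=\val s=2$, and give all other letters the value $3$. Foreign formulas are true, and so are $\eta_i$ and $\pi_{i,t}$ for $i\ne0$.

The antecedent of $\eta_0$ is $x_0\imp(x_0\imp x_0\imp p)\imp p$. Its value is $1$, so $\eta_0$ is true. The formulas listed inside $\pi_{0,t}$ are true, because $x_0$ does not occur in $x^{u_0^t}$ and $p\imp p$ is true. Hence $\pi_{0,t}$ has value $2\imp2=3$. So do $g_t$ and $\rho$. Since $s$ is not true, some member of $\mathcal J$ is not true, and lemma~\ref{values}(b) gives the claim.

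(b) Let $J=S_n(\beta,\gamma)$ be the only member of $\mathcal J$. By (a), $n\ge2$ and its head is $p$.

Apply fact~\ref{inv} to $\Gamma\vdash s$. The formula it selects has head $s$, so it is a generator or $\rho$. If it is $g_t$, we may replace this occurrence by $\pi_{0,t},\ldots,\pi_{m,t}$ and still derive $s$. This reduces the number of generators. Repeat until $\rho$ is selected, and let the value of each parameter $t$ be the number of replaced occurrences of $g_t$. The remaining assumptions now split into $m+1$ branches, and branch $i$ derives $q_i$.

In branch $i$, fact~\ref{inv} selects $\eta_i$ or a packet $\pi_{i,t}$. In the second case we \emph{open} the packet, replacing it by $x^{u_i^t}$ and $x^{v_i^t}\imp p\imp p$, and still derive $q_i$. Repeat until $\eta_i$ is selected. We arrive at
\begin{equation}\label{branch}
\Gamma_i,\ U_i,\ C_i,\ x^{u_i^*},\ x^{v_i^*}\imp p\ \vdash\ p .
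\end{equation}
Here $\Gamma_i$ is part of $\Gamma$, $U_i$ consists of the unopened packets in this branch, and $C_i$ consists of the contents of the opened ones.

In the flat model over $\ZZ^{d+1}$, put $\val{x_j}=\delta_j$ and $\val p=0$, and give all other letters the value $\top$. Let $w=(n-1)\val\beta$ if $\val\beta$ is a group element, and $w=0$ otherwise. Now pass to the flat model over $\ZZ^{d+1}/\ZZ w$. The quotient map, extended by fixing $\bot$ and $\top$, preserves $\imp$. By lemma~\ref{values}(c), $J$ has value $0$ or $\top$ in this model. Rules, packets and foreign formulas have value $\top$. The other assumptions in (\ref{branch}) have values in the group.

Thus no assumption in (\ref{branch}) has value $\bot$, while their sum is at most $0$. It follows that none has value $\top$ and that the sum is $0$. In particular, every $U_i$ is empty and every member of $\Gamma_i$ has value $0$. So all packets have been opened, and $\pi_{i,t}$ can only have been opened in branch $i$. The sum in branch $i$ is therefore the class of $u_i-v_i$. Hence $v_i-u_i\in\ZZ w$ for all $i$, and lemma~\ref{cyclic} applies. The bound on the solution follows from the choice of the parameters. \QED
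\end{proof}

\section{No computable bounds for assumptions in \mil}\label{limits}

So far, copies of rules and lemmas have been free. We now account for producing them and for discarding the surplus. The next formula is designed so that the introductions that do this work must have heads $r$ and $f$. This prevents them from also helping inside a block.

\begin{definition}
For $k\ge1$, take $k$ copies of the block of $E$ in disjoint sets of letters, with goals $s_1,\ldots,s_k$. Let $e,f,r$ be new letters, and let $\Theta$ list $e$ and the rules of all the blocks. Put
\begin{align*}
F&=e\imp e\imp f\imp f,\\
\kappa&=e^4\imp F\imp s_1^2\imp\cdots\imp s_k^2\imp r,\\
\varphi_{E,k}&=\Theta\imp\kappa\imp r .
\end{align*}
\end{definition}

The following lemma will produce arbitrarily many copies of a formula $Z$ with two contractions.

\begin{lemma}\label{ladder}
Let $Z$ and $P_L$ be formulas, and put $P_i=Z^i\imp P_{i+1}\imp r$ for $0\le i<L$. If $i+2\le L$, any derivation of $r$ from $\Gamma,Z^{i+2},P_{i+2}^2$ extends, without new irregular introductions, to one from $\Gamma,Z^i,P_i^2$.
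\end{lemma}

\begin{proof}
A derivation of $r$ from $\Delta,Z^{i+1},P_{i+2}$ gives, by introductions of multiplicity $1$, a derivation of $P_{i+1}$ from $\Delta$. Eliminations then give $r$ from $\Delta,Z^i,P_i$. Do this first with $\Delta=\Gamma,Z,P_{i+2}$, and then with $\Delta=\Gamma,P_i$. \QED
\end{proof}

\begin{proposition}\label{upper}
The formula $\varphi_{E,k}$ has a proof with $\nu=2k+2$ and a proof with $\sigma=2k+3$, both of size polynomial in $|\varphi_{E,k}|$. If $E$ is solvable, it also has a proof with $\nu=k+2$ and a proof with $\sigma=k+3$.
\end{proposition}

\begin{proof}
Let $\Theta^+$ be $\Theta$ together with the structural formulas that proposition~\ref{blockup} provides for the $k$ blocks. Their number $j$ is $k$ if we use part (a), and $2k$ if we use part (b). Put $Z=[\Theta^+]_r$. Proving each of these structural formulas once, we derive $Z$ from $\Theta$ with $j$ irregular introductions, each of multiplicity $0$ or $2$. Choose the least $N\ge4$ such that $N$ copies of $\Theta^+$ contain the assumptions for two copies of the given derivation of each $s_b$.

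Any list $\Delta$ can be discarded with a single weakening. Indeed, from $f$ we infer $[\Delta]_f\imp f$ with multiplicity $0$, and $\Delta\vdash[\Delta]_f$ then gives a derivation of $f$ from $f,\Delta$. Consequently both $F$ and $e\imp f\imp f$ can be derived from any list with exactly one irregular introduction, of multiplicity $0$.

\emph{The bound on $\nu$.} From $\kappa$ and $N$ copies of $\Theta^+$ we derive $r$, discarding the surplus in the derivation of $F$. By fact~\ref{pack} we obtain $r$ from $\kappa,Z^N$. Discharge all $N$ occurrences of $Z$ at once, and apply the result to the derivation of $Z$. Discharging $\kappa$ and $\Theta$ gives a proof with $\nu=j+2$.

\emph{The bound on $\sigma$.} Let $\Lambda$ be the list $e,\ e,\ e\imp f\imp f,\ s_1,\ldots,s_k$. Two copies of $e\imp f\imp f$ compose to give $F$, so $\kappa,\Lambda,\Lambda\vdash r$. Use lemma~\ref{ladder} with $L=2N$ and $P_{2N}=Z^N\imp[\Lambda]_r$. By fact~\ref{pack}, $\kappa,Z^{2N},P_{2N}^2\vdash r$. Descending through the even indices gives
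\begin{equation}\label{even}
\kappa,P_0,P_0\vdash r .
\end{equation}

Next derive $r$ from $\Lambda\imp r$, $P_{2N-1}$ and $N$ copies of $\Theta^+$. The surplus, including $P_{2N-1}$, is discarded in the derivation of $e\imp f\imp f$. Fact~\ref{pack} and introductions of multiplicity $1$ turn this into a derivation of $P_{2N}$ from $P_{2N-1}$. A second copy of $P_{2N-1}$ then gives $r$ from $Z^{2N-1},P_{2N-1}^2$. Descending through the odd indices, we derive $r$ from $Z,P_1,P_1$, still with a single irregular introduction, of multiplicity $0$.

Discharge both occurrences of $P_1$. This derives $P_1\imp r$, which is $P_0$, from $Z$. Discharge both occurrences of $P_0$ in (\ref{even}), and apply $\imp$-Elim to obtain $r$ from $Z,\kappa$. Supplying the derivation of $Z$ and discharging $\kappa$ and $\Theta$ gives a proof with $\sigma=j+3$.

When part (b) is used, $N$ is polynomially bounded, and so are the sizes of the $P_i$ and of both proofs. \QED
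\end{proof}

For the lower bound we must extract derivations of $F$ and of the $s_b$ from an arbitrary proof. We use a numerical variant of Kleene's slash \cite{Kleene}.

\begin{lemma}\label{slash}
Give each formula a price in $\NN\cup\{\infty\}$, with price $0$ for all formulas with head $r$, and let $K\in\NN$. If the head of $\alpha$ is not $r$, let $c(\alpha)$ be the least total price of a multiset $\Delta$ with $\Delta\vdash\alpha$. For formulas with head $r$, put
\[
c(r)=K,\qquad c(\beta\imp\gamma)=\max(c(\gamma)-c(\beta),0).
\]
Then $\Gamma\vdash\alpha$ implies $c(\alpha)\le\sum_{\gamma\in\Gamma}c(\gamma)$. If $S=S_n(\beta,\gamma)$ has head $r$, then $c(S)=0$ for $n=0$, and $c(S)\le(1-1/n)K$ for $n\ge2$.
\end{lemma}

\begin{proof}
We use induction on the linear derivation. If the head of $\alpha$ is not $r$, replace each open assumption whose head is not $r$ by a cheapest derivation of it. The other assumptions have price $0$, so the inequality follows.

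If the head of $\alpha$ is $r$, consider the last step. The case of an assumption is trivial. For an elimination, use $c(\gamma)\le c(\beta)+c(\beta\imp\gamma)$. For an introduction, use that $c(\gamma)\le y+c(\beta)$ implies $c(\beta\imp\gamma)\le y$. Both hold whenever $\gamma$ has head $r$, even if $c(\beta)=\infty$.

The last claim is the computation of lemma~\ref{values}(a), with $c(\gamma)\le K$. If $c(\beta)=\infty$, then $c(S)=0$. \QED
\end{proof}

\begin{theorem}\label{lower}
The formula $\varphi=\varphi_{E,k}$ is a tautology of \mil. If $E$ is solvable, then $\nu(\varphi)=k+2$ and $\sigma(\varphi)=k+3$. Otherwise $\nu(\varphi)=2k+2$ and $\sigma(\varphi)=2k+3$.
\end{theorem}

\begin{proof}
Proposition~\ref{upper} gives the upper bounds. Take any proof of $\varphi$, and let $\mathcal I$ be as in lemma~\ref{lin}. Then
\begin{equation}\label{root}
\mathcal I,\Theta,\kappa\vdash r .
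\end{equation}
We count the members of $\mathcal I$ according to their heads.

\emph{Head $r$.} In the cost model put $\val e=1$ and $\val r=4$, and give all other letters cost $0$. Then $\kappa$ costs $0$ and $\Theta$ costs $1$, so $\mathcal I$ costs at least $3$. Costs are integers. By lemma~\ref{values}(a), only members with head $r$ and $n\ge2$ contribute, and one with $n=2$ contributes at most $2$. So the introductions with head $r$ add at least $1$ to $\nu$ and at least $2$ to $\sigma$.

Now let $\mathcal U$ consist of the members of $\mathcal I$ and $\Theta$ and of all formulas with head $r$. Apply lemma~\ref{slash} with $K=1$, with price $0$ on $\mathcal U$ and $\infty$ elsewhere. All members of $\mathcal I$ and $\Theta$ have $c=0$; for those with head $r$ this is because $c$ is an integer smaller than $1$. By (\ref{root}), $c(\kappa)=1$, so every antecedent of $\kappa$ has $c=0$. Thus $F$ and each $s_b$ have linear derivations from copies of members of $\mathcal U$.

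\emph{Head $f$.} In the flat model over the trivial group put $\val f=0$, and give all other letters the value $\top$. Then $\val F=\bot$, so some member of $\mathcal U$ is not true. It has head $f$, and therefore belongs to $\mathcal I$. This adds at least $1$ to both counts.

\emph{Heads in a block.} Every member of $\mathcal U$ is a rule of block $b$, is foreign to it, or is a member of $\mathcal I$ with head in that block. By proposition~\ref{blocklow}, there is at least one member of the last kind, and there are at least two if $E$ is not solvable.

These sets of heads are disjoint, so the contributions add up to the stated values. \QED
\end{proof}

\begin{corollary}\label{undec}
For each fixed $c\ge3$, the set of tautologies of \mil\ with $\nu(\varphi)\le c$ is $\Sigma^0_1$-complete. For $\varepsilon>0$ and any constant $C$, no computable $g$ satisfies
\[
\nu(\varphi)\le g(\varphi)\le(2-\varepsilon)\nu(\varphi)+C
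\]
on all tautologies. Both statements hold for $\sigma$, with $c\ge4$.
\end{corollary}

\begin{proof}
Enumerating proofs shows that the sets are in $\Sigma^0_1$. For hardness, use theorem~\ref{lower} with $k=c-2$ for $\nu$, and with $k=c-3$ for $\sigma$. For approximation, fix $k$ with $(2-\varepsilon)(k+2)+C<2k+2$. Then $E$ is solvable iff $g(\varphi_{E,k})<2k+2$, which would decide solvability. The argument for $\sigma$ uses $k+3$ and $2k+3$. \QED
\end{proof}

We return to the number of occurrences of a single assumption.

\begin{theorem}\label{uses}
For every computable $g:\NN\to\NN$ there is a tautology $\varphi$ of \mil\ with $\nu(\varphi)=3$ such that every proof of $\varphi$ with three irregular assumptions uses one of them more than $g(|\varphi|)$ times. The same $\varphi$ has a proof with four irregular assumptions whose size is bounded by a fixed polynomial in $|\varphi|$.
\end{theorem}

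\begin{proof}
Let $E$ be solvable, and let $\mu$ be the least value of $a_1+\cdots+a_d$ over its solutions. Consider a proof of $\varphi_{E,1}$ with $\nu=3$. By the proof of theorem~\ref{lower}, its three irregular introductions have heads $r$, $f$ and $p$. Let $n\ge2$ be the multiplicity of the first.

Apply lemma~\ref{slash} with price $1$ on the generators, $0$ on the rest of $\mathcal U$, and $\infty$ elsewhere. The number $c(s)$ does not depend on $K$. It is finite because $s$ is derivable from $\mathcal U$, and $c(s)\ge\mu$ by proposition~\ref{blocklow}(b). Take $K=c(s)$. Then $c(\kappa)=0$, and (\ref{root}) gives
\[
K\le(d+d^2)+(1-1/n)K .
\]
Hence $\mu\le K\le n(d+d^2)$.

If every solvable $E$ had such a proof with $n\le g(|\varphi_{E,1}|)$, a bounded search for solutions would decide solvability. So some solvable $E$ has none. The last assertion is proposition~\ref{upper}. \QED
\end{proof}

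\section{Counting structural inferences in Sequent Calculus}\label{sequent}

The preceding argument depends on heads, so it does not cover lemmas with other connectives, or classical reasoning. We treat these by a different counter-model construction.

Let $LK$ and $LJ$ be Gentzen's propositional calculi \cite{Gentzen} for $\imp,\wedge,\vee,\neg$, with cut. Sequents are pairs of multisets, proofs are trees, and axioms are $\alpha\SEQ\alpha$. As in Gentzen's formulation, cut and $\imp$-left join the contexts of their premises. The premises of $\wedge$-right and $\vee$-left share one context, and $\wedge$-left and $\vee$-right each have one active formula in the premise.

By a \emph{structural inference} we mean a contraction or a weakening, on either side. A sequent is \emph{linear} if it has a proof without structural inferences, and \emph{affine} if it has a proof without contractions.

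Fix a finite non-empty set of letters, and let $\T$ be the conjunction of the formulas $h\imp h$ for these letters $h$. The proofs we construct use only these letters. The sequent $\SEQ\T$ is linear, and so is $\T,\alpha\SEQ\alpha$, by induction on $\alpha$. Call $\alpha$ \emph{erasable} if $\alpha\SEQ\T$ is linear. By cuts, adding an erasable formula to the left of a linear sequent gives a linear sequent.

\begin{lemma}\label{amp}
Suppose that $Z\SEQ\T$ and $Z^N\SEQ R$ are linear, in $LJ$ or in $LK$. Then there are formulas $P_1$ and $P_0=(P_1\imp R)\wedge\T$ such that
\[
P_0,P_0\SEQ R\qquad\text{and}\qquad Z,P_1,P_1\SEQ R
\]
are linear in the same calculus. This remains true with ``affine'' in place of ``linear''. In the linear case, $Z\SEQ R$ has a proof with two contractions and no weakening.
\end{lemma}

\begin{proof}
Put $P_{N+1}=\T$ and $P_i=(Z^i\imp P_{i+1}\imp R)\wedge\T$ for $i\le N$. These formulas are erasable. So $Z^i,P_i,P_i\SEQ R$ is linear for $i=N$ and $i=N+1$. The two steps in the proof of lemma~\ref{ladder} pass from $i+2$ to $i$. The additional conjunct $\T$ is available because the contexts $\Delta$ consist of erasable formulas. We thus reach $i=0$ and $i=1$. The affine case is identical.

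Finally, contracting $P_1$ gives $Z\SEQ P_1\imp R$, and hence $Z\SEQ P_0$. Contracting $P_0$ gives $P_0\SEQ R$. A cut finishes the proof. \QED
\end{proof}

\begin{proposition}\label{four}
Every classical propositional tautology $\varphi$ has an $LK$ proof with three contractions and one weakening.
\end{proposition}

\begin{proof}
Let $X$ be the conjunction of the formulas $h\vee\neg h$ for the $l$ letters $h$ of $\varphi$. The sequent $\SEQ X^{l+1}$ is affine: decompose all the conjunctions, and each resulting sequent contains some $h\vee\neg h$ twice.

The sequent $X^{l|\varphi|}\SEQ\varphi$ is also affine. Select $|\varphi|$ copies of each $h\vee\neg h$ and split into cases. A case with complementary literals closes by weakening. Any other case has $|\varphi|$ copies of each literal of one truth assignment. The usual induction evaluating $\varphi$ then uses at most one literal per occurrence of a letter, and no contraction.

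Apply the affine form of lemma~\ref{amp} to $Z=\neg X$ and $R=\neg\T$. Since $\neg\T\SEQ$ is linear, the sequents $P_0,P_0\SEQ$ and $P_1,P_1\SEQ X$ are affine. So is $\SEQ P_0,P_1$, by the form of $P_0$. For some $M$ we therefore have contraction-free proofs of
\[
P_0,P_0\SEQ\qquad\text{and}\qquad(\neg P_0)^M\SEQ\varphi .
\]

Let $D$ be the disjunction of $\T$, of the formulas weakened on the left in these two proofs, and of the negations of those weakened on the right. Put $V=(D\imp\T)\wedge\T$. Each of these weakenings can be simulated linearly with one extra $V$ on the left. Since $V$ is erasable, shared contexts can be kept equal. Both sequents thus become linear when enough copies of $V$ are added.

Put $Y=V\wedge((P_0\imp\neg P_0)\imp\neg P_0)$. Then $Y$ is erasable, and $Y^N\SEQ\varphi$ is linear for some $N$. Lemma~\ref{amp} proves $Y\SEQ\varphi$ with two contractions. The sequent $\SEQ Y$ needs one weakening for its first conjunct and one contraction for its second. Apply cut. \QED
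\end{proof}

So in $LK$ the least number of structural inferences is always between $0$ and $4$. We now show that it still cannot be computed.

An \emph{algebra} is a model whose order is a lattice. It is \emph{involutive} if it has an order-reversing involution $\neg$ with $y\imp z=\neg(y\cdot\neg z)$. Fix a valuation in an involutive algebra. The \emph{element} $y$ of a structural inference on $\alpha$ is $\val\alpha$ if the inference acts on the left, and $\neg\val\alpha$ if it acts on the right. Its \emph{weight} is $1\wedge(y\imp yy)$ for a contraction, and $1\wedge(y\imp1)$ for a weakening.

\begin{lemma}\label{weights}
In an $LK$ proof of $\SEQ\varphi$, the product of the weights of the structural inferences is at most $\val\varphi$.
\end{lemma}

\begin{proof}
For a sub-proof of $\Gamma\SEQ\Delta$ whose weights have product $w$, induction gives
\[
w\cdot\prod_{\gamma\in\Gamma}\val\gamma\cdot\prod_{\alpha\in\Delta}\neg\val\alpha\le\neg1 .
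\]
Axioms, cut and the logical rules follow from residuation and the equivalence of $y\cdot\neg z\le\neg1$ with $y\le z$. For the rules that share a context we also use that weights are at most $1$. The weight $w'$ of a contraction satisfies $w'y\le yy$, and that of a weakening satisfies $w'y\le1$, as those steps require. \QED
\end{proof}

Every algebra $A$ is a subalgebra of an involutive algebra $A^*$, by Meyer's reflection construction \cite{Meyer,GR}. Add a copy $a'$ of each $a\in A$ and two bounds. Order them by $-\infty<a<b'<+\infty$, and by $a'\le b'$ iff $b\le a$. Negation exchanges $a$ with $a'$, and exchanges the bounds. Put
\[
a\cdot b'=(a\imp b)',\qquad a'\cdot b'=+\infty .
\]
A product containing $-\infty$ is $-\infty$, and any other product containing $+\infty$ is $+\infty$. Associativity reduces to $a\imp(b\imp c)=ab\imp c$. By cases, $yz\le1'$ iff $y\le\neg z$, and this gives residuation.

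We use two immediate properties. Every new element satisfies $y\le yy$, so its contraction has weight $1$. Every homomorphism $A\to B$ extends to $A^*\to B^*$ by acting on the copies in the same way and fixing the bounds.

\begin{theorem}\label{lk}
The set of propositional formulas that have an $LK$ proof with at most two structural inferences is $\Sigma^0_1$-complete. The same holds for $LJ$. Hardness holds for formulas in $\imp,\wedge$, while proofs may use all the connectives.
\end{theorem}

\begin{proof}
Membership in $\Sigma^0_1$ is clear. A two-counter machine has an initial state $q_0$ and a final state $q_*$. Each non-final state $q$ has one of two instructions, for some $j\in\{1,2\}$. The first increments counter $j$ and goes to $q'$. The second goes to $q''$ if counter $j$ is zero, and otherwise decrements it and goes to $q'$. A configuration is \emph{accepting} if its run reaches $(q_*,0,0)$. Deciding whether $(q_0,0,0)$ is accepting is $\Sigma^0_1$-complete \cite{Minsky}.

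We use the standard encoding with a side branch for each zero test \cite{LMSS,Lafont}. The \emph{machine letters} are the states and $x_1,x_2,z_1,z_2$. The \emph{machine formulas} are:
\begin{itemize}
\item $(x_j\imp q')\imp q$, for each instruction of the first kind;
\item $x_j\imp q'\imp q$ and $(q''\wedge z_j)\imp q$, for each instruction of the second kind;
\item $q_*$, and $z_j$ and $x_{3-j}\imp z_j\imp z_j$ for $j=1,2$.
\end{itemize}
Take two more letters $e,f$, and form $\T$ from all these letters. Let $Z$ be the conjunction of $e$, $\T$ and the machine formulas. Put
\[
R=q_0\wedge((e^4\imp f)\imp f),\qquad\psi=Z\imp R .
\]

If $(q,a,b)$ is accepting, then $Z^N,x_1^a,x_2^b\SEQ q$ is linear in $LJ$ for all large $N$. This follows by induction on the run. Each step uses its machine formula, and a zero test also derives $z_j$ by consuming the letters of the other counter. Spare copies of $Z$ are erasable. Hence, if $(q_0,0,0)$ is accepting, $Z^N\SEQ R$ is linear for some $N$. By lemma~\ref{amp}, $\psi$ then has an $LJ$ proof with two contractions and no weakening.

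Conversely, take an $LK$ proof of $\psi$ with at most two structural inferences. By substituting $e$ for any other letters, we may assume that it uses only the letters of $\psi$. We evaluate it in three algebras.

\emph{Both inferences are contractions.} Let $L=\{0,\frac14,\frac12,\frac34,1\}$ be the \L ukasiewicz algebra, with $yz=\max(y+z-1,0)$ and $\neg y=1-y$. A weakening has weight $1$, and a contraction has weight $\max(y,1-y)\ge\frac12$. Put $\val e=\frac34$ and $\val f=0$, and give the machine letters the value $1$. Then $\val Z=\frac34$, $\val R=0$ and $\val\psi=\frac14$. By lemma~\ref{weights}, the proof has two contractions, and hence no weakening.

\emph{The contracted elements are restricted.} Let $H=\{\bot<1<\top\}$ be the flat model over the trivial group, written multiplicatively. Form $A$ by adding new bounds $\bot,\top$ to $L$, multiplied as in a flat model. This is an algebra in which $L$ keeps its implication, and collapsing $L$ to $1$ is a homomorphism $A\to H$.

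In $A^*$, keep the values of $e$ and $f$, and give the machine letters the value $\top$. Again $\val\psi=\frac14$. A contraction has weight $1$ unless its element lies in $L$, and then its weight is at least $\frac12$. By lemma~\ref{weights}, both contracted elements lie in $L$. Consequently, both are equal to $1$ under the valuation in $H^*$ that sends $e,f$ to $1$ and the machine letters to $\top$.

\emph{Such contractions cannot fake a run.} Put $U_\bot=\emptyset$, $U_1=\{(0,0)\}$ and $U_\top=\NN^2$. Let $B$ consist of the pairs $(S,h)$ with $h\in H$ and $S\subseteq U_h$, ordered componentwise. Put
\begin{align*}
(S,h)\cdot(S',h')&=(S+S',\,hh'),\\
(S,h)\imp(S',h')&=(\{w\in U_{h\imp h'}:w+S\subseteq S'\},\ h\imp h').
\end{align*}
Since $U_h$ increases with $h$ and $U_h+U_{h'}\subseteq U_{hh'}$, this is an algebra with unit $(U_1,1)$. The second projection is a homomorphism onto $H$.

Send $e$ and $f$ to the unit. Send each machine letter to a pair $(S,\top)$, as follows. For $x_j$, $S$ contains just the $j$-th unit vector. For $z_j$, $S=\{w:w_j=0\}$. For a state $q$, $S$ is the set of $w$ such that $(q,w)$ is accepting. By the meaning of the instructions, every machine formula is true. Hence $\val Z$ is the unit, and $\val\psi=\val R\le\val{q_0}$.

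This valuation projects to the valuation in $H^*$ considered above. So each contracted element in $B^*$ projects to $1$, and is therefore $(\emptyset,1)$ or $(U_1,1)$. Both are idempotent, so both weights are the unit. By lemma~\ref{weights}, $\psi$ is true. Thus $q_0$ is true, which means that $(q_0,0,0)$ is accepting.

Every $LJ$ proof is an $LK$ proof, so the reduction works for both calculi. \QED
\end{proof}

\section{Conclusion}

Haeusler's formulas show that a complete search for normal proofs cannot work with a fixed limit on the uses of an assumption. Once lemmas are allowed, the fewest assumptions that a given tautology must repeat or discard cannot be computed at all. A prover may reduce copying and erasing, but it cannot always reach the minimum. In \mil\ it cannot guarantee a constant factor below $2$, and theorem~\ref{uses} shows that saving a single irregular assumption can enlarge a proof beyond any computable bound.

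Both reductions charge for discarded assumptions. They do not settle whether the least number of repetitions is computable when weakening is free. We also leave open the decidability of $\nu(\varphi)\le2$ and of $\sigma(\varphi)\le3$ in \mil, and whether approximation within a factor $2$, up to an additive constant, is possible.

\begin{thebibliography}{99}

\bibitem{TJ} A. Akbar Tabatabai and R. Jalali. Proof complexity of linear logics. arXiv:2601.22393, 2026.

\bibitem{Benthem} J. van Benthem. \emph{Language in Action: Categories, Lambdas and Dynamic Logic}. North-Holland, 1991.

\bibitem{BFS} J. F. Buss, G. S. Frandsen and J. O. Shallit. The computational complexity of some problems of linear algebra. \emph{Journal of Computer and System Sciences} 58, 1999.

\bibitem{Buss} S. R. Buss. The undecidability of $k$-provability. \emph{Annals of Pure and Applied Logic} 53, 1991.

\bibitem{BussIemhoff} S. R. Buss and R. Iemhoff. The depth of intuitionistic cut free proofs. Manuscript, 2003.

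\bibitem{GR} N. Galatos and J. G. Raftery. Adding involution to residuated structures. \emph{Studia Logica} 77, 2004.

\bibitem{Gentzen} G. Gentzen. Untersuchungen \"uber das logische Schlie{\ss}en. \emph{Mathematische Zeitschrift} 39, 1935.

\bibitem{Haeusler} E. H. Haeusler. How many times do we need an assumption? arXiv:1405.0541, 2014.

\bibitem{Jerabek} E. Je\v{r}\'abek. A simplified lower bound for implicational logic. \emph{Bulletin of Symbolic Logic} 31, 2025.

\bibitem{Kashima} R. Kashima. Contraction-elimination for implicational logics. \emph{Annals of Pure and Applied Logic} 84, 1997.

\bibitem{Kleene} S. C. Kleene. Disjunction and existence under implication in elementary intuitionistic formalisms. \emph{Journal of Symbolic Logic} 27, 1962.

\bibitem{Lafont} Y. Lafont. The undecidability of second order linear logic without exponentials. \emph{Journal of Symbolic Logic} 61, 1996.

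\bibitem{LS} Y. Lafont and A. Scedrov. The undecidability of second order multiplicative linear logic. \emph{Information and Computation} 125, 1996.

\bibitem{LMSS} P. Lincoln, J. Mitchell, A. Scedrov and N. Shankar. Decision problems for propositional linear logic. \emph{Annals of Pure and Applied Logic} 56, 1992.

\bibitem{LSS} P. Lincoln, A. Scedrov and N. Shankar. Decision problems for second-order linear logic. In \emph{Proceedings of LICS 1995}, pages 476--485.

\bibitem{Mat} Yu. V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Meyer} R. K. Meyer. On conserving positive logics. \emph{Notre Dame Journal of Formal Logic} 14, 1973.

\bibitem{Minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Prawitz} D. Prawitz. \emph{Natural Deduction: A Proof-Theoretical Study}. Almqvist \& Wiksell, 1965.

\bibitem{Statman} R. Statman. Intuitionistic propositional logic is polynomial-space complete. \emph{Theoretical Computer Science} 9, 1979.

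\end{thebibliography}

\end{document}
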